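\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\A}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\xt}{\tilde{\mathbf{x}}}
\newcommand{\lr}{\tilde{\eta}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bmin}{\beta_{\min}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{A Short Proof of Magnified Implicit Regularization\\ under Weight Normalization}
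\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on a diagonal linear network approximately minimizes a weighted $\ell_1$-norm, with an error governed by the size of the initialization. A theorem of Chou, Rauhut and Ward says that weight normalization shrinks the effective initialization by an exponential factor. We give a short, self-contained proof, in which the error bound follows from one conservation law and Jensen's inequality, for all depths at once. The original statement needs one correction: its hypotheses allow the flow to collapse to the origin, as we show by example, and then its conclusion fails. We prove the theorem in every other case, with a smaller error for depth above two, and give explicit conditions that exclude collapse. The same lemmas show that the flow converges at every depth, which the original theorem assumes.
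\end{abstract}

\noindent\textbf{\textit{Keywords --- }} implicit regularization, weight normalization, gradient flow, diagonal linear network, L1 minimization

\section{Introduction}
\label{sec:intro}

When a model has more parameters than data, the training algorithm decides which interpolating solution is returned. Diagonal linear networks are among the few models for which this decision is understood quantitatively. One solves an underdetermined system $\A\z=\bb$ by substituting the entry-wise power $\z=\x^{\odot L}$ and running gradient flow (GF) on the squared residual. For $L\ge2$ and small initialization, the limit nearly minimizes a weighted $\ell_1$-norm \cite{CMR,Woodworth}. The price is slow training, since the flow starts next to a critical point.

Weight normalization (WN) \cite{SK} trains the length and the direction of $\x$ as separate parameters. Wu et al.\ \cite{Wu} found that for $L=1$ this weakens the dependence of the limit on the initialization. Chou, Rauhut and Ward \cite[Theorem 2.2]{CRW} treated $L\geq 2$: with WN, the error bound of \cite{CMR} holds as if the initialization had been divided by an explicit factor $\rho$, which can be exponentially large. See also the survey \cite{Survey}. This note is about the proof of that theorem.

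\subsection{Our contribution and related work}

The argument in \cite{CRW}, which is the only one we know, is a reduction to GF without WN. It computes an invariant for each of the two flows, matches them by rescaling the initialization, and proves a uniqueness lemma to identify the two limits. It then invokes \cite[Theorem 2.1]{CMR}. That theorem in turn requires a convergence analysis by Bregman divergences, a variational description of the limit, and an estimate for the resulting minimizer. Several of these steps treat $L=2$ and $L>2$ separately.

Our observation is that
\begin{center}
\emph{the invariant of the normalized flow bounds the $\ell_1$-norm directly, at every time.}
\end{center}
The second flow, the uniqueness lemma, the Bregman divergence and the theorem of \cite{CMR} all drop out. Because the bound is available before passing to the limit, it also keeps the trajectory bounded. This gives convergence for every $L\ge2$. In \cite{CRW}, convergence is treated for $L=2$ by \L{}ojasiewicz's theorem and assumed for $L>2$.

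Several ingredients are not new, although we prove all of them here. Lemma~\ref{lem:invariant} is a reformulation of the invariant in \cite[Lemma 3.8]{CRW}, which goes back to \cite{Wu} for $L=1$. Lemma~\ref{lem:rate} follows the ideas of \cite[Lemmas 3.6 and 3.10]{CRW}, and the monotonicity argument that produces $\rho$ is also from \cite{CRW}. The closest precedent for our key step, Lemma~\ref{lem:compare}, is due to Malitsky and Posch \cite[Section 3.1.1]{MP}. For the limit of entropic mirror descent with uniform initialization, which corresponds to $L=2$ without WN, they derive the bound of \cite{CMR} from an orthogonality relation and two entropy estimates. Our lemma extends that computation to all depths and initializations, and applies it along the normalized trajectory.

Vega et al.\ \cite{Vega} study WN of convex losses as a time-warped mirror flow. They keep the flow away from the origin by requiring the initial loss to be below the loss at the origin, and this condition reappears in Theorem~\ref{thm:convergence}. Sharper estimates without WN, in terms of null space constants of $\A$, are given in \cite{MS}.

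\subsection{Formulation}

Given $\A\in\R^{M\times N}$, $\bb\in\R^M$ and an integer $L\ge2$, put
\[
\Loss(\x)=\frac1{2L}\|\A\x^{\odot L}-\bb\|_2^2,\qquad
\widetilde\Loss(r,\bu)=\Loss\Big(\frac{r}{\|\bu\|_2}\bu\Big).
\]
GF with WN and learning rate ratio $\lr>0$ is the system
\begin{equation}\label{eq:flow}
\partial_t r=-\lr\,\nabla_r\widetilde\Loss(r,\bu),\qquad
\partial_t\bu=-\nabla_{\bu}\widetilde\Loss(r,\bu),\qquad
(r,\bu)(0)=(r_0,\bu_0).
\end{equation}
Along the flow we write $\x=r\bu/\|\bu\|_2$, $\xt=\x^{\odot L}$ and $\x_0=\x(0)$. Let
\[
S_+=\{\z\ge0:\A\z=\bb\},\qquad R=\|\A^\dagger\bb\|_2^{1/L}.
\]
The following hypotheses, taken from \cite[Theorem 2.2]{CRW}, are in force throughout.

\begin{assumption}\label{ass}
The set $S_+$ is non-empty, and $\A\bv=\zero$ for some $\bv>0$. The initialization satisfies $\bu_0>0$, $\|\bu_0\|_2=1$ and $\lr^{1/2}\le r_0\le R$.
\end{assumption}

In particular $R>0$, so $\A$ and $\bb$ are non-zero.

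\subsection{Notation and outline}

The symbol $\odot$ marks entry-wise products and powers, and vector inequalities are entry-wise. We write $\A^\dagger$ for the pseudo-inverse, $x_{0,n}$ for the entries of $\x_0$, and $\|\z\|_{\bw,1}=\sum_n w_n|z_n|$. Section~\ref{sec:main} contains the statements, Section~\ref{sec:proofs} the proofs, and Section~\ref{sec:summary} some closing comments. Appendix~\ref{sec:appendix} deals with a discrepancy between the error formulas in \cite{CMR} and \cite{CRW}.

\section{Main Results}
\label{sec:main}

Set $\theta=1-2/L$ and, as in \cite{CMR,CRW},
\[
\bw=\x_0^{\odot 2-L},\qquad Q=\min_{\z\in S_+}\|\z\|_{\bw,1},\qquad
\rho=\frac{r_0}{R}\exp\Big(\frac{R^2-r_0^2}{2\lr}\Big),
\]
\[
\beta_1=\|\xt(0)\|_{\bw,1}=\sum_n x_{0,n}^2=r_0^2,\qquad
\bmin=\min_n w_n\tilde x_n(0)=\min_n x_{0,n}^2 .
\]
The relative error obtained in \cite[Theorem 2.1]{CMR} for GF without WN is
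\begin{equation}\label{eq:eps}
\varepsilon(\beta_1,\bmin)=
\begin{cases}
\dfrac{\log(\beta_1/\bmin)}{\log(Q/\beta_1)}&\text{if }L=2,\\[10pt]
\dfrac{L(\beta_1^\theta-\bmin^\theta)}{2Q^\theta-L\beta_1^\theta}&\text{if }L>2,
\end{cases}
\end{equation}
which is meaningful as an error bound only when the denominator is positive. Our proof produces the following non-increasing function of $s>\beta_1$:
\begin{equation}\label{eq:delta}
\delta(s)=
\begin{cases}
\dfrac{\log(\beta_1/\bmin)}{\log(s/\beta_1)}&\text{if }L=2,\\[10pt]
\dfrac{\beta_1^\theta-\bmin^\theta}{s^\theta-\beta_1^\theta}&\text{if }L>2.
\end{cases}
\end{equation}

\begin{theorem}[Magnification]\label{thm:main}
Under Assumption~\ref{ass}, suppose that $\xt_\infty=\lim_{t\to\infty}\xt(t)$ exists and is not the zero vector.
\begin{enumerate}
\item There is $c>0$ such that $\Loss(\x(t))\le\Loss(\x_0)e^{-ct}$ for all $t\ge0$, and $\xt_\infty\in S_+$.
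\item We have $\rho\ge1$, $Q>\beta_1$ and
\begin{equation}\label{eq:main}
\|\xt_\infty\|_{\bw,1}-Q\le\delta(\rho^LQ)\,Q .
\end{equation}
Moreover $\delta(\rho^LQ)\le\varepsilon(\rho^{-L}\beta_1,\rho^{-L}\bmin)$ whenever the latter has a positive denominator, which is always the case for $L=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:invariant}.
\end{proof}

The second theorem addresses the two conditions on the limit. It is not needed for the first.

\begin{theorem}[Convergence]\label{thm:convergence}
Under Assumption~\ref{ass}, the limit $\xt_\infty$ exists for every $L\ge2$. It is non-zero if $\lr\log(\beta_1/\bmin)<r_0^2$, and also if $\Loss(\x(t))<\Loss(\zero)$ for some $t\ge0$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:convergence}.
\end{proof}

We add three comments on how these statements relate to \cite{CRW}.
\begin{itemize}
\item \textbf{The zero limit must be excluded.}\\
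The statement of \cite[Theorem 2.2]{CRW} asks only that the limit exist, whereas its proof takes the limit to be a minimizer of the loss. Read literally, the statement is false: in Section~\ref{sec:example} all its hypotheses hold and $\xt_\infty=\zero\notin S_+$. Since the conclusion $\xt_\infty\in S_+$ itself forces $\xt_\infty\ne\zero$, Theorem~\ref{thm:main} covers every instance in which that conclusion can hold.

\item \textbf{Choice of the learning rate ratio.}\\
If $\bu_0$ has equal entries, then $\beta_1/\bmin=N$. Hence for $\lr\log N<r_0^2$ the conclusions of Theorem~\ref{thm:main} hold with no hypothesis on the trajectory. The logarithm cannot be dropped, since the example collapses whenever $\frac12\lr\log(N/4)\ge r_0^2$.

\item \textbf{The exponent in the error.}\\
In the arXiv version of \cite{CRW}, formula \eqref{eq:eps} is quoted from \cite{CMR} with exponent $1-L/2$ in place of $1-2/L$. This appears to be a misprint. Appendix~\ref{sec:appendix} shows that the error bound holds under that reading too.
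\end{itemize}

\section{Proofs}
\label{sec:proofs}

After writing out the flow in Section~\ref{sec:basic}, we proceed as follows.
\begin{enumerate}
\item Theorem~\ref{thm:main}: we exhibit a vector that stays orthogonal to $\ker\A$ (Lemma~\ref{lem:invariant}). Pairing it with $\xt-\z$ gives the error bound (Lemma~\ref{lem:compare}), and pairing it with $\bv$ gives the rate (Lemma~\ref{lem:rate}).
\item Theorem~\ref{thm:convergence} and the example of collapse: both reuse these lemmas.
\end{enumerate}

\subsection{Basic properties}
\label{sec:basic}

Let $\be=\A\xt-\bb$ and $\bg=\nabla\Loss(\x)=\x^{\odot L-1}\odot\A^\top\be$. As $\widetilde\Loss$ is invariant under positive scaling of $\bu$, its $\bu$-gradient is orthogonal to $\bu$. Thus $\|\bu\|_2=1$ and $\x=r\bu$ at all times, and \eqref{eq:flow} reads
\begin{equation}\label{eq:explicit}
\partial_t r=-\lr\langle\bu,\bg\rangle,\qquad
\partial_t\bu=-r\big(\bg-\langle\bu,\bg\rangle\bu\big)=-r\bg-\frac{r\,\partial_t r}{\lr}\,\bu .
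\end{equation}
Since $g_n$ contains the factor $ru_n$, each of $r,u_1,\dots,u_N$ solves a scalar equation $\partial_tf=a(t)f$ with continuous $a$, and so stays positive. By the chain rule and Pythagoras' theorem,
\begin{equation}\label{eq:energy}
-\partial_t\Loss(\x)=\lr^{-1}(\partial_tr)^2+\|\partial_t\bu\|_2^2\ \ge\ \min(\lr,r^2)\,\|\bg\|_2^2 .
\end{equation}
So the loss is non-increasing. Also $\int(\partial_tr)^2\,dt\le\lr\Loss(\x_0)$, so $r$ cannot blow up in finite time and the flow exists for all $t\ge0$.

\subsection{The invariant of the flow}
\label{sec:invariant}

For $r,\tau>0$ define
\[
\lambda(r)=\frac{r_0}{r}\exp\Big(\frac{r^2-r_0^2}{2\lr}\Big),\qquad
\psi(\tau)=\begin{cases}\log\tau&\text{if }L=2,\\ (1-\tau^{-\theta})/\theta&\text{if }L>2.\end{cases}
\]
In both cases $\psi(1)=0$, $\tau\psi'(\tau)=\tau^{-\theta}>0$, $\psi(\tau)\to-\infty$ as $\tau\to0$, and $\tau\mapsto\tau\psi(\tau)$ is convex. Substituting into \eqref{eq:delta} gives
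\begin{equation}\label{eq:ratio}
1+\delta(s)=\frac{\psi(s/\bmin)}{\psi(s/\beta_1)}\qquad(s>\beta_1).
\end{equation}
Along the flow, write $\lambda=\lambda(r(t))$ and
\[
q_n=\Big(\frac{\lambda x_n}{x_{0,n}}\Big)^L,\qquad h_n=w_n\psi(q_n).
\]

\begin{lemma}[Invariant]\label{lem:invariant}
The vector $\bh(t)$ is orthogonal to $\ker\A$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Up to an additive constant, $\log q_n$ equals $L\big(\log u_n+r^2/(2\lr)\big)$. By \eqref{eq:explicit},
\[
\partial_t\log q_n=-Lr\,g_n/u_n=-Lr^2x_n^{L-2}(\A^\top\be)_n .
\]
Multiplying by $w_nq_n\psi'(q_n)=w_nq_n^{-\theta}=(\lambda x_n)^{2-L}$ yields
$\partial_t\bh=-Lr^2\lambda^{2-L}\A^\top\be$. This is orthogonal to $\ker\A$, and $\bh(0)=\zero$.
\end{proof}

\begin{lemma}[Norm comparison]\label{lem:compare}
Fix $t\ge0$ and suppose that $s:=\lambda^L\|\xt\|_{\bw,1}>\beta_1$. Then every $\z\ge0$ with $\A\z=\A\xt$ satisfies
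\[
\|\xt\|_{\bw,1}\le(1+\delta(s))\,\|\z\|_{\bw,1}.
\]
The same holds at $t=\infty$ if $\x(t)$ converges to a vector with positive entries.
\end{lemma}
\begin{proof}
The weights $a_n=x_{0,n}^2\ge\bmin$ sum to $\beta_1$, and $a_nq_n=\lambda^Lw_n\tilde x_n$. Hence $\sum_na_nq_n=s$, and in particular $q_n\le s/\bmin$. Now
\[
\|\xt\|_{\bw,1}\,\psi\Big(\frac s{\beta_1}\Big)
\ \le\ \lambda^{-L}\sum_na_nq_n\psi(q_n)
\ =\ \langle\bh,\xt\rangle
\ =\ \langle\bh,\z\rangle
\ \le\ \|\z\|_{\bw,1}\,\psi\Big(\frac s{\bmin}\Big).
\]
The first step is Jensen's inequality for $\tau\psi(\tau)$ with weights $a_n/\beta_1$. The third is Lemma~\ref{lem:invariant}, which passes to a positive limit by continuity. The last is monotonicity of $\psi$. Divide by $\psi(s/\beta_1)>0$ and use \eqref{eq:ratio}.
\end{proof}

\begin{lemma}[Convergence rate]\label{lem:rate}
If $0<\inf_tr\le\sup_tr<\infty$, then $m:=\inf_{t,n}x_n(t)>0$, and there is $c>0$ with $\Loss(\x(t))\le\Loss(\x_0)e^{-ct}$ for all $t\ge0$.
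\end{lemma}
\begin{proof}
Both $\lambda$ and $x_n\le r$ are bounded above, hence so is every $h_n$. Since $\langle\bh,\bv\rangle=0$ and $\bv>0$, every $h_n$ is then bounded below. Thus $q_n$ is bounded away from zero, and so is $x_n=x_{0,n}q_n^{1/L}/\lambda$.

Let $\sigma$ be the smallest non-zero singular value of $\A$. As $S_+\neq\emptyset$, the residual $\be$ lies in the range of $\A$, so $\|\bg\|_2\ge m^{L-1}\sigma\|\be\|_2$. Since $r\ge m$, \eqref{eq:energy} gives $\partial_t\Loss\le-c\Loss$ with $c=2L\min(\lr,m^2)\,m^{2L-2}\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By hypothesis $\x(t)\to\x_\infty:=\xt_\infty^{\odot1/L}$ and $r(t)\to r_\infty:=\|\x_\infty\|_2>0$. Lemma~\ref{lem:rate} therefore applies, and gives part 1 as well as $\x_\infty>0$.

Every $\z\in S_+$ has $\langle\z,\bv\rangle>0=\langle\A^\dagger\bb,\bv\rangle$, so it differs from $\A^\dagger\bb$, the unique solution of least $\ell_2$-norm. Hence $\|\z\|_1\ge\|\z\|_2>R^L$. Together with $w_n\ge r_0^{2-L}$, this shows
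\[
Q>r_0^{2-L}R^L\ge\beta_1
\qquad\text{and}\qquad
r_\infty^L\ge\|\x_\infty\|_L^L=\|\xt_\infty\|_1>R^L .
\]
The function $\lambda$ increases on $[\lr^{1/2},\infty)$, because $\lambda'/\lambda=r/\lr-1/r$. Thus
\[
1=\lambda(r_0)\le\lambda(R)=\rho\le\lambda(r_\infty),
\]
and at $t=\infty$ we have
\begin{equation}\label{eq:s}
s\ge\rho^L\|\xt_\infty\|_{\bw,1}\ge\rho^LQ>\beta_1 .
\end{equation}
Lemma~\ref{lem:compare}, with $\z\in S_+$ attaining $Q$, now gives \eqref{eq:main}, since $\delta$ is non-increasing. Finally, $\varepsilon(\rho^{-L}\beta_1,\rho^{-L}\bmin)$ equals $\delta(\rho^LQ)$ if $L=2$. If $L>2$ it equals
\[
\frac{\beta_1^\theta-\bmin^\theta}{\frac2L(\rho^LQ)^\theta-\beta_1^\theta},
\]
which is at least $\delta(\rho^LQ)$ when the denominator is positive.
\end{proof}

\subsection{Convergence for every depth}
\label{sec:convergence}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
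We first show that $r$ is bounded. The loss is non-increasing, so $\A\xt(t)$ is bounded. For a large enough constant $K$, the bounded curve $\z(t)=\A^\dagger\A\xt(t)+K\bv$ is therefore non-negative, and $\A\z(t)=\A\xt(t)$. If $r\to\infty$ along a sequence of times, then $\|\xt\|_{\bw,1}$, $\lambda$ and $s$ all tend to infinity along it, and $\delta(s)\to0$. This contradicts Lemma~\ref{lem:compare}.

If $\inf_tr>0$, then $\be$ decays exponentially by Lemma~\ref{lem:rate}. By \eqref{eq:explicit} so do $\partial_tr$ and $\partial_t\bu$. Hence $\x$ converges to a non-zero limit.

If $\inf_tr=0$, then $\x(t_k)\to\zero$ for some $t_k\to\infty$. By monotonicity of the loss, $\Loss(\x(t))\ge\Loss(\zero)$ for all $t$, that is, $\|\be\|_2\ge\|\bb\|_2$. Then
\[
-\frac{2r\,\partial_tr}{\lr}=2\langle\A\xt,\be\rangle=\|\A\xt\|_2^2+\|\be\|_2^2-\|\bb\|_2^2\ge0,
\]
so $r$ decreases to $0$ and $\x\to\zero$. The limit thus exists in both cases, and the second case cannot occur if the loss ever drops below $\Loss(\zero)$.

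For the other criterion, $\langle\bh,\bv\rangle=0$ implies that at each time some $q_n$ is at least $1$. For this $n$,
\[
1\le q_n^{2/L}=\frac{r_0^2u_n^2}{x_{0,n}^2}\,e^{(r^2-r_0^2)/\lr}\le\frac{\beta_1}{\bmin}\,e^{(r^2-r_0^2)/\lr}.
\]
Hence $r^2\ge r_0^2-\lr\log(\beta_1/\bmin)$ at all times.
\end{proof}

\subsection{An example of collapse}
\label{sec:example}

Let $L=2$, $M=1$, $0<\lr\le1$ and $N\ge4e^{2/\lr}$, for instance $\lr=1$ and $N=30$. Take
\[
\A=(1,-1,\dots,-1),\qquad b\ge\sqrt N,\qquad r_0=1,\qquad \bu_0=N^{-1/2}(1,\dots,1)^\top .
\]
Assumption~\ref{ass} holds with $\bv=(N-1,1,\dots,1)^\top$, since $(b,0,\dots,0)^\top\in S_+$ and $R^2=b/\sqrt N\ge1$.

Here $h_n=\log q_n$ and $q_n=Nu_n^2e^{(r^2-1)/\lr}$. For $n\ge2$ the sum of the first and the $n$-th unit vector lies in $\ker\A$. Lemma~\ref{lem:invariant} thus gives $q_1q_n=1$, and so
\[
u_1^2u_n^2=N^{-2}e^{2(1-r^2)/\lr}\le\frac1{4N}.
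\]
Summing over $n\ge2$, we find that $d:=\A\bu^{\odot2}=2u_1^2-1$ satisfies $d^2=1-4u_1^2(1-u_1^2)\ge1/N$. As $d(0)<0$, continuity forces $d\le-N^{-1/2}$ at all times. By \eqref{eq:explicit},
\[
\partial_tr=-\lr\,rd\,(r^2d-b)\le\lr\,rd\,b\le-\lr\,r .
\]
Therefore $\xt(t)\to\zero\notin S_+$, and the loss tends to $b^2/4>0$.

\section{Summary and Discussion}
\label{sec:summary}

Under Assumption~\ref{ass}, GF with WN has exactly two possible outcomes. Either its magnitude decreases to zero, or it converges exponentially fast to a non-negative solution that obeys the magnified error bound. The analysis rests on the single relation $\bh\perp\ker\A$. We leave two questions open.
\begin{enumerate}
\item Does an approximate form of this relation give a version of Lemma~\ref{lem:compare} for gradient descent with positive step size?
\item For random $\A$, is collapse unlikely under a weaker condition than $\lr\log(\beta_1/\bmin)<r_0^2$?
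\end{enumerate}

\appendix
\section{Appendix}
\label{sec:appendix}

Let $L\ge3$, and let $\varepsilon'$ denote $\varepsilon(\rho^{-L}\beta_1,\rho^{-L}\bmin)$ computed with the exponent $1-L/2$ printed in \cite{CRW}. We check that, in the setting of Theorem~\ref{thm:main}, the relative error $\xi=\|\xt_\infty\|_{\bw,1}/Q-1\ge0$ is at most $\varepsilon'$, with no further condition.

Put $k=L/2-1$, $\kappa=\beta_1/\bmin$ and $T=\rho^LQ/\beta_1>1$. We have $\kappa\ge N\ge2$, because $\A$ is non-zero and has a non-trivial kernel. The inequality $e^y\ge1+y$, applied to $\kappa^k$ and to $T^{-k}$, gives
\[
\varepsilon'=\frac{\kappa^k-1}{1-\frac2LT^{-k}}\ \ge\ \frac L2\cdot\frac{\log\kappa}{1+\log T}.
\]
The same inequality, with Lemma~\ref{lem:compare} at $t=\infty$ and \eqref{eq:s}, gives
\[
\xi\le\delta(s)=\frac{1-\kappa^{-\theta}}{(s/\beta_1)^\theta-1}\le\frac{\log\kappa}{\log(s/\beta_1)}\le\frac{\log\kappa}{\log(1+\xi)+\log T}.
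\]
Since $\log(1+\xi)\ge2\xi/(2+\xi)$, we also have
\[
\xi\big(1-\log(1+\xi)\big)\le6-(2+\xi)-\frac8{2+\xi}\le6-4\sqrt2<\tfrac12\log2\le\tfrac12\log\kappa .
\]
The last two displays add up to $\xi(1+\log T)\le\frac32\log\kappa\le\frac L2\log\kappa$. Hence $\xi\le\varepsilon'$.

\end{document}
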